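# Minimum Mean Delay of Scheduled Multi-access Communication over Gaussian Channels near the Boundary of the Stability Region

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the mean delay of randomly arriving messages from fixed alphabets on a $J$-user Gaussian multiaccess channel. The nat arrival rate vector lies at a small distance $\delta$ inside the capacity region, and the tolerable message error probability is $p_e=e^{-T}$. Codes, scheduling policies and decoding times are arbitrary, except that neither the transmitted signals nor the order of decoding within a queue may depend on the channel output. We show that (i) for $p_e\le\delta^2$, the least achievable mean delay of the worst queue is of exact order $\delta^{-2}+T/\delta$, (ii) this delay is asymptotic to $T/(2\delta)$ when $\delta\to0$ and $\delta T\to\infty$, and (iii) for $p_e\le\delta^3$, every scheme whose decoding times ignore the channel output has delay at least of order $T/\delta^2$. The bounds are uniform along the boundary, including its corners. Those in (i) and (ii) are attained by periodic state-independent scheduling with random coding and joint maximum-likelihood decoding.

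## I. INTRODUCTION

Telatar and Gallager [1] analyzed random message arrivals and random coding in a single multiaccess model. For joint maximum-likelihood decoding, Sayee and Mukherji [2, Theorem 6.1] proved that, in the limit of long messages, the stability region of scheduled communication is the interior of the Gaussian capacity region. A discrete memoryless version appears in [3]. These theorems say that the mean number of messages in the system can be made finite. They do not say how small it can be made.

Later work gives sharp results when decoding times are fixed in advance. Second-order bounds for multiaccess block codes were obtained in [4] and [5]. For two Gaussian users, Tan determined the second-order region at the corner points [6] and on the sum-rate face (see the account in [7]). Streaming with a fixed deadline is treated in [8], [9] for one user and in [10] for multiaccess. A receiver that may withhold its decision was studied for block codes by Forney [11]. Hayashi and Tan [12] analyzed such a receiver near capacity, with a converse for the random ensemble. We know of no published characterization of the least mean delay near capacity, over all codes without feedback, when the receiver chooses when to decode, even for one user.

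Here $J\ge1$ transmitters receive messages from fixed alphabets in i.i.d. arrival processes with bounded variance-to-mean ratio. The arrivals are known to all terminals, so scheduling may depend on them. The channel output is not fed back. The receiver may use the output to decide *when* to release a message, but not to decide the *order* of release within a queue. First-come first-served release and all the policies of [2] meet this condition. As in [2], power and error probability are averaged over the code ensemble.

Let $\delta$ be the smallest slack in the constraints of the capacity region, let $T=\ln(1/p_e)$, and let $d^*$ be the least achievable mean delay of the worst queue. Our main result, Theorem 6.1, states that for small $\delta$,

$$d^*\asymp\frac1{\delta^2}+\frac T\delta\quad\text{if }p_e\le\delta^2,\qquad\qquad d^*\sim\frac{T}{2\delta}\quad\text{if }\delta\to0\text{ and }\delta T\to\infty .$$

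The constant $1/2$ does not depend on the powers, the alphabets, the number of users, or the boundary point approached. For $p_e\le\delta^3$, every scheme with preset decoding times is slower by a factor at least of order $\min(T,1/\delta)$. This applies to the policies of [2] with any block codes, and to all fixed-deadline streaming codes. When $\delta T$ stays bounded, we determine the order of $d^*$ but not its constant.

The proofs borrow several ideas. Shamai and Verdú [13] bounded the divergence of a code's output from the capacity-achieving law by its gap to capacity. Kochman, Ordentlich and Polyanskiy [14] obtained a square-root converse by running a code on a slightly noisier channel. Drawing a second sample from the posterior is a standard device in Bayesian inference. Our code is a multiaccess form of Viterbi's random trellis code [15], analyzed with Gallager's bound [16] and decoded with Forney's threshold test [11]. Yamamoto and Itoh [17] used a related test on a trellis to request repeats.

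## II. THE INFORMATION-THEORETIC MODEL

In slot $t$ the receiver observes $Y_t=\sum_{j=1}^JX_{j,t}+Z_t$, where the $Z_t$ are i.i.d. $\mathcal{CN}(0,1)$. The fades are fixed and known, and are absorbed into the received powers $P_j>0$. For $S\subseteq\mathcal J=\{1,\dots,J\}$ and a nat rate vector $r$, define

$$P(S)=\sum_{j\in S}P_j,\quad C(S)=\ln(1+P(S)),\quad \delta_S=C(S)-\sum_{j\in S}r_j,\quad \delta=\min_{S\ne\emptyset}\delta_S .$$

The capacity region consists of the non-negative $r$ with $\delta\ge0$.

Let $\kappa$ be the smallest of the following numbers: $1$; the differences $C(S)-C(S\setminus\{j\})$ for $j\in S$; and $C(S)+C(S')-C(S\cup S')-C(S\cap S')$ for sets $S,S'$ that are not nested. The logarithm is strictly increasing and strictly concave, so $\kappa>0$. Call a non-empty set $S$ *critical* if $\delta_S<\kappa/2$.

*Lemma 2.1:* Let $\delta>0$. Then any two critical sets are nested, and $r_j>\kappa/2$ for every $j$ in a critical set.

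*Proof:* If $S,S'$ are not nested, then $\delta_S+\delta_{S'}\ge\delta_{S\cup S'}+\delta_{S\cap S'}+\kappa\ge\kappa$. For $j\in S$ we have $r_j=C(S)-C(S\setminus\{j\})-\delta_S+\delta_{S\setminus\{j\}}\ge\kappa-\delta_S$. ∎

The rest of this section concerns a window of $n$ slots. Let $W$ be uniform on a set of size $e^L\ge2$. Let $X\in\mathbb C^n$ have finite second moment and any joint law with $W$. We do not require $X$ to be a function of $W$, since it will also carry messages that are decoded later. Let $Z\sim\mathcal{CN}(0,I)$ be independent of $(W,X)$. Fix $P>0$ and $0<b\le1$, and put $\beta=1+b$ and $Q=\mathcal{CN}(0,1+P)$. Writing $\mathcal L$ for the law of a random variable, define

$$Y=X+Z,\quad Y_b=X+\beta Z,\quad \Delta=D(\mathcal L(Y)\|Q^n),\quad \alpha=\frac{2(4+P)(\Delta+2)}{bL}.$$

Expanding the divergence gives

$$\Delta=n\ln(1+P)+\frac{\mathbb E\|X\|^2-nP}{1+P}-I(X;Y).\tag{1}$$

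We use the two-function form of Nelson's hypercontractive inequality.

*Theorem 2.1 ([18]):* Let $V,V'$ be real Gaussian vectors whose coordinate pairs $(V_i,V_i')$ are independent and jointly Gaussian with correlation $\zeta\in[0,1]$. Then $\mathbb E[\phi(V)\psi(V')]\le\|\phi(V)\|_{1+\zeta}\|\psi(V')\|_{1+\zeta}$ for all measurable $\phi,\psi\ge0$. ∎

The next lemma shows that a code whose output is nearly Gaussian tolerates very little extra noise.

*Lemma 2.2:* Any estimate of $W$ from $Y_b$, possibly randomized, is correct with probability at most $\alpha$.

*Proof:* The pair $(W,Y_b)$ has the law of $(W,Y+\tilde Z)$, where $\tilde Z\sim\mathcal{CN}(0,(\beta^2-1)I)$ is independent of everything else. For $V\sim Q^n$, the real coordinates of $V$ and $V+\tilde Z$ have correlation $\zeta=\sqrt{(1+P)/(\beta^2+P)}$. We have $1-\zeta\ge(1-\zeta^2)/2\ge b/(4+P)$. Put $\tau=(1-\zeta)L/2$.

Let $u=d\mathcal L(Y)/dQ^n$. The negative part of $\ln u(Y)$ has mean at most $1/e$. Markov's inequality therefore gives $\Pr(u(Y)>e^\tau)\le(\Delta+1)/\tau$.

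Let $\psi_w(y)$ be the probability that the estimator returns $w$ on observing $y$, and let

$$\phi_w(y)=e^{-\tau}u(y)\Pr(W=w\mid Y=y)\,\mathbf 1\{u(y)\le e^\tau\}.$$

Both functions take values in $[0,1]$. Also $\mathbb E\phi_w(V)\le e^{-\tau-L}$, and the numbers $\bar\psi_w=\mathbb E\psi_w(V+\tilde Z)$ sum to one. By Theorem 2.1 and concavity, the probability that the estimate is correct and $u(Y)\le e^\tau$ is

$$\begin{aligned}e^\tau\sum_w\mathbb E[\phi_w(V)\psi_w(V+\tilde Z)]&\le e^\tau\sum_w\left(e^{-\tau-L}\bar\psi_w\right)^{1/(1+\zeta)}\\&\le\exp\left(\frac{\zeta\tau-(1-\zeta)L}{1+\zeta}\right)\le e^{-\tau/2}\le\frac1\tau .\end{aligned}$$

The total is at most $(\Delta+2)/\tau\le\alpha$. ∎

Now consider a decoder $\hat W(Y)$ that either returns an estimate or declines to decide. Let $q$ be the probability that it returns an estimate, and $\epsilon$ the probability that it returns a wrong one.

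*Lemma 2.3:* For every $\theta>0$,

(a) $q\le\epsilon+\alpha+b\sqrt n$,

(b) $q\le\epsilon+\alpha+(\Delta+4b^2n+\epsilon e^\theta)/\theta$, and

(c) if the decoder always declines or never declines, then $q\le\alpha+(2b^2n+\epsilon e^\theta)/\theta$.

*Proof:* For probability measures $\tilde\pi,\pi$ and an event $E$, the variational formula for divergence gives

$$\theta\tilde\pi(E)\le D(\tilde\pi\|\pi)+\ln\mathbb E_\pi e^{\theta\mathbf 1_E}\le D(\tilde\pi\|\pi)+\pi(E)e^\theta.\tag{2}$$

By data processing,

$$D(\mathcal L(W,Y_b)\|\mathcal L(W,Y))\le n(\beta^2-1-\ln\beta^2)\le2b^2n .$$

Pinsker's inequality shows that $\hat W(Y_b)=W$ with probability at least $q-\epsilon-b\sqrt n$, and Lemma 2.2 gives (a). A decoder that never declines is wrong on $Y_b$ with probability at least $1-\alpha$, so (2) gives (c). The other case of (c) is trivial.

For (b), draw $(W',X')$ from the conditional law of $(W,X)$ given $Y_b$, conditionally independently of $(W,X,Z)$. Let $\pi=\mathcal L(W,X,Y)$ and $\tilde\pi=\mathcal L(W',X',Y)$. Let $E$ be the set of $(w,x,y)$ for which $\hat W(y)$ is an estimate different from $w$. Then $\pi(E)=\epsilon$. Since $W'$ is a randomized estimate from $Y_b$, Lemma 2.2 gives

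$$\tilde\pi(E)\ge\Pr(\hat W(Y)=W,\ W'\ne W)\ge q-\epsilon-\alpha .$$

By (2), it remains to prove that $D(\tilde\pi\|\pi)\le\Delta+4b^2n$.

The Markov chain $(W',X')-Y_b-Y$ gives $I(W',X';Y)\le I(W',X';Y_b)=I(X;Y_b)$. Also $h(Y)=h(Z)+I(X;Y)$, and $(W',X')$ has the law of $(W,X)$. Hence

$$\begin{aligned}D(\tilde\pi\|\pi)&=\mathbb E\|Y-X'\|^2-n+h(Z)-h(Y\mid W',X')\\&\le\mathbb E\|Y-X'\|^2-n+I(X;Y_b)-I(X;Y).\end{aligned}\tag{3}$$

Put $Z'=(Y_b-X')/\beta$, so that $Y-X'=\beta Z'-bZ$. Given $Y_b$, the vectors $Z$ and $Z'$ are i.i.d. Let $p=\mathbb E\|X-\mathbb EX\|^2/n$. Since $\beta^2+b^2-1=2b\beta$,

$$\mathbb E\|Y-X'\|^2-n=2b\beta\left(n-\mathbb E\big\|\mathbb E[Z\mid Y_b]\big\|^2\right)\le\frac{2b\beta np}{p+\beta^2}.\tag{4}$$

The bracket is the least mean-square error in estimating $Z$ from $Y_b$. We have bounded it by the error of the linear estimate $\beta(Y_b-\mathbb EX)/(p+\beta^2)$.

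Next, $I(X;Y_b)\le n\ln(1+p/\beta^2)$. By (1) and concavity of the logarithm, $I(X;Y)\ge n\ln(1+p)-\Delta$. Thus

$$I(X;Y_b)-I(X;Y)\le\Delta-n\int_1^\beta\frac{2p\,ds}{s(p+s^2)}\le\Delta-\frac{2bnp}{\beta(p+\beta^2)}.\tag{5}$$

Substituting (4) and (5) in (3) gives $D(\tilde\pi\|\pi)\le\Delta+2bn(\beta-1/\beta)\le\Delta+4b^2n$. ∎

## III. THE QUEUEING-THEORETIC MODEL

The system starts empty. At the beginning of slot $t\ge1$, a batch of $A_j(t)$ messages joins queue-$j$. The batches are i.i.d. over slots, with mean $\lambda_j>0$ and variance at most $v\lambda_j$. Poisson and Bernoulli arrivals satisfy this with $v=1$. Message contents are independent, and at queue-$j$ they are uniform on an alphabet of size $M_j\ge2$. The nat arrival rate is $r_j=\lambda_j\ln M_j$. Throughout, $0<p_e\le1/2$ and $T=\ln(1/p_e)$.

Let $\Theta$ consist of the entire arrival process and all randomness used for scheduling and for drawing codebooks. It is known to every terminal. The variable $\Theta$, the contents and the noise are mutually independent. A *scheme* consists of encoders and a receiver with the following properties.

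1) The symbol $X_{j,t}$ is a function of $\Theta$ and of the contents that have joined queue-$j$ by slot $t$. Moreover, $\limsup_N N^{-1}\sum_{t\le N}\mathbb E|X_{j,t}|^2\le P_j$.

2) At the end of slot $t$ the receiver *releases* some of the messages present, each with a final estimate. Its choice and its estimates are functions of $\Theta$ and $Y_1,\dots,Y_t$.

3) The messages of each queue are released in a total order determined by $\Theta$. Simultaneous releases are allowed.

4) Of the messages that join queue-$j$ in the first $N$ slots, the expected number ever released with a wrong estimate is at most $\lambda_jNp_e+o(N)$.

A scheme is *preset* if its release times are functions of $\Theta$ alone. In that case property 3) holds automatically. The policies of [2] are preset, because their schedules and codeword lengths do not depend on the channel output.

Let $n_j(t)$ be the number of queue-$j$ messages present during slot $t$. In keeping with Little's formula, the mean delay of queue-$j$ is

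$$d_j=\limsup_{N\to\infty}\frac1{\lambda_jN}\sum_{t=1}^N\mathbb En_j(t).$$

A scheme is *stable* if every $d_j$ is finite. Define $d^*$ to be the infimum of $\max_jd_j$ over all schemes.

The delay of a message is the number of slots during which it is present. Let $\lambda_jNF_{j,N}(x)$ be the expected number of messages that join queue-$j$ in the first $N$ slots and have delay at most $x$. Counting the slots that these messages spend in the system up to time $N+x_0$ gives, for every $x_0\ge0$,

$$d_j\ge\limsup_{N\to\infty}\sum_{x=0}^{\lfloor x_0\rfloor}\big(1-F_{j,N}(x)\big).\tag{6}$$

We write $F_j(x)=\limsup_NF_{j,N}(x)$.

From now on, the positive constants $c$ and $\delta_0$, and those implied by $O(\cdot)$, depend only on $J$, $(P_j)$, $(M_j)$ and $v$.

## IV. GENERAL LOWER BOUNDS TO THE MEAN DELAY

We first show that the output of a stable scheme has little divergence from a Gaussian law per slot. We then apply Lemma 2.3 to every window of slots.

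Fix a stable scheme and a non-empty set $S$, and take $P=P(S)$ in the definition of $Q$. Let $U$ consist of $\Theta$ and all contents of the queues outside $S$. Define

$$X_t=\sum_{j\in S}\big(X_{j,t}-\mathbb E[X_{j,t}\mid U]\big).$$

Within this section we subtract a function of $U$ from each output, so that $Y_t=X_t+Z_t$. The inputs of different transmitters are independent given $U$. Hence $\mathbb E|X_t|^2\le\sum_{j\in S}\mathbb E|X_{j,t}|^2$. Put

$$\Delta_t=\mathbb E\,D\big(\mathcal L(Y_t\mid U,Y^{t-1})\,\|\,Q\big)\ge0,\qquad\varphi_j(z)=H_2(z)+z\ln M_j,$$

where $H_2$ is the binary entropy function in nats.

*Lemma 4.1:* For any rate vector $r$ and any stable scheme,

$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}\Delta_t\le\eta:=\delta_S+\sum_{j\in S}\lambda_j\varphi_j(p_e).$$

*Proof:* By stability, for each $N$ there is an integer $N'\in[N,N+\sqrt N]$ with $\sum_j\mathbb En_j(N')=o(N)$. Let $\lambda_jN'z_j$ be the expected number of queue-$j$ messages that have arrived, but have not been correctly released, by slot $N'$. Then $z_j\le p_e+o(1)$.

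Apply Fano's inequality to each message conditionally on $U$, and use the concavity of $\varphi_j$. This gives

$$I(X^{N'};Y^{N'}\mid U)\ge N'\sum_{j\in S}\big(r_j-\lambda_j\varphi_j(z_j)\big).$$

The chain rule, (1) and the power constraints give

$$\sum_{t\le N}\Delta_t\le\sum_{t\le N'}\Delta_t\le N'C(S)-I(X^{N'};Y^{N'}\mid U)+o(N).$$

The lemma follows because $\varphi_j$ is continuous and increases on $[0,1/2]$. ∎

*Theorem 4.1:* There are $c,\delta_0>0$ such that the following hold for every stable scheme, whenever $0<\delta\le\delta_0$, $\delta_S=\delta$ and $j\in S$.

(a) If $p_e\le\delta^2$, then $d_j\ge c/\delta^2$.

(b) If $\delta T\ge1$, then $F_j(x)\le\delta x/T+O(\delta^{1/7})$ for $0\le x\le T/\delta$, and

$$d_j\ge\big(1-O(\delta^{1/7})\big)\frac T{2\delta}.$$

(c) If $p_e\le\delta^3$ and the scheme is preset, then $d_j\ge cT/\delta^2$.

*Proof:* In all three cases $p_e\le\delta^2$, so $\eta\le\delta+\delta^{3/2}$ for small $\delta$. By Lemma 2.1, $\kappa/2<r_j<C(\{j\})$. Thus $\lambda=\lambda_j$ lies between two positive constants.

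Fix integers $m,k\ge1$ and $x\ge0$, and put $n=x+m$. Let $a_t$ be the number of arrivals to queue-$j$ in slots $t+1,\dots,t+m$. When $a_t\ge k$, let $W_t$ be the contents of the first $k$ of these messages in the release order. Let $E_t$ be the event that $a_t\ge k$ and these $k$ messages are all released by slot $t+n$. Put $q_t=\Pr(E_t)$. Let $\epsilon_t$ be the probability that $E_t$ occurs and at least one of the $k$ estimates is wrong. Denote the upper limits of the time averages of $q_t$ and $\epsilon_t$ by $\bar q$ and $\bar\epsilon$.

If $E_t$ fails, property 3) shows that fewer than $k$ of the $a_t$ messages are released by slot $t+n$. Hence the number of them with delay at most $x$ is always at most

$$k+a_t\mathbf 1_{E_t}\le k+\lambda m\mathbf 1_{E_t}+|a_t-\lambda m| .$$

Apart from end effects, each message is counted in $a_t$ for exactly $m$ values of $t$. Averaging over $t$, and using property 4) for the second inequality, we obtain

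$$F_j(x)\le\bar q+\frac k{\lambda m}+\sqrt{\frac v{\lambda m}},\qquad\bar\epsilon\le\lambda me^{-T}.\tag{7}$$

Condition on $(U,Y^t)$ and suppose $a_t\ge k$. The identities of the $k$ messages are determined by $\Theta$, and their contents have not affected $Y^t$. So $W_t$ is uniform, with $L=k\ln M_j$. The noise in slots $t+1,\dots,t+n$ is independent of $W_t$ and of the inputs. The receiver defines a decoder for $W_t$ that declines exactly when $E_t$ fails. Lemma 2.3 therefore applies, and its inequalities are trivial when $a_t<k$.

These inequalities are affine in $(q,\epsilon,\Delta)$, and the mean of $\Delta$ is $\Delta_{t+1}+\dots+\Delta_{t+n}$. Take expectations, average over $t$, and use Lemma 4.1. With $\bar\alpha=2(4+P)(n\eta+2)/(bk\ln M_j)$, we get

$$\bar q\le\bar\epsilon+\bar\alpha+b\sqrt n,\tag{8}$$

$$\bar q\le\bar\epsilon+\bar\alpha+\frac{n\eta+4b^2n+\bar\epsilon e^\theta}\theta.\tag{9}$$

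For a preset scheme, $E_t$ is determined by $U$, and so also

$$\bar q\le\bar\alpha+\frac{2b^2n+\bar\epsilon e^\theta}\theta.\tag{10}$$

(a) For a small constant $a>0$, take $x=m=\lfloor a/\delta^2\rfloor$, $k=\lceil\lambda m/8\rceil$ and $b=1/(8\sqrt n)$. By (7) and (8),

$$F_j(m)\le\tfrac14+O\big(m\delta^2+\delta\sqrt m+m^{-1/2}\big).$$

Choosing first $a$ and then $\delta_0$ small makes this at most $1/2$. Since $F_j$ is non-decreasing, (6) gives $d_j\ge m/2$.

(b) Put $x_0=T/\delta\ge\delta^{-2}$ and $\gamma=\delta^{1/7}$. For an integer $x\le x_0$, take

$$m=\lceil\gamma x_0\rceil,\qquad k=\lceil\gamma\lambda m\rceil,\qquad b=\gamma^4,\qquad\theta=(1-\gamma)T .$$

Then $n\le3x_0$, and the last two terms in the bound (7) on $F_j(x)$ are $O(\gamma)$. In (9),

$$\bar\alpha=O(\delta/\gamma^6)=O(\gamma),\qquad\frac{4b^2n}\theta=O(\gamma^8/\delta)=O(\gamma),\qquad\frac{n\eta}\theta\le\frac x{x_0}+O(\gamma).$$

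Since $\delta\ge1/T$, we have $m\le2T^2$ and $\gamma T\ge T^{6/7}$. The terms containing $\bar\epsilon$ are therefore $O(T^2\exp(-T^{6/7}))=O(1/T)=O(\gamma)$. This proves $F_j(x)\le x/x_0+O(\gamma)$. Substitution in (6) gives $d_j\ge(1/2-O(\gamma))x_0$.

(c) Take $x=m=\lfloor aT/\delta^2\rfloor$, $k=\lceil\lambda m/8\rceil$, $b=a^{-1/4}\delta$ and $\theta=T/4$. Once $\delta$ is small in terms of $a$, we have $b\le1$ and $m\delta\ge1$. Then

$$\bar\alpha=O(a^{1/4}),\qquad\frac{2b^2n}\theta=O(a^{1/2}),\qquad\frac{\bar\epsilon e^\theta}\theta=O(\delta^{-2}p_e^{3/4})=O(\delta^{1/4}).$$

By (7) and (10), $F_j(m)\le1/2$ for suitably small $a$ and $\delta_0$. Again (6) gives $d_j\ge m/2$. ∎

## V. MEAN DELAY FOR PERIODIC STATE-INDEPENDENT SCHEDULING

We now construct a scheme that alternates between two schedules. For most of each period it admits messages at nearly the capacity. At the end of the period one transmitter withholds about $T$ nats. This single reduction lets the receiver confirm the messages of all transmitters for the whole period. The period is about $T/\delta$ slots when $\delta T$ is large, and a typical message waits half a period.

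*Theorem 5.1:* Let $\delta>0$, and let $B\ge2$ be an integer with $B\delta\le\kappa/4$. There is a scheme with first-come first-served release for which

$$\max_jd_j\le\left(1+O\Big(\frac1B\Big)\right)\frac T{2\delta}+O\Big(\frac{B^3}{\delta^2}\Big).$$

The signals in any slot depend on at most $\mathsf K=O(BT/\delta+B^4/\delta^2)$ messages. The statement remains true if $\delta$ is replaced throughout by any smaller positive number. ∎

We describe the schedules, the code and the decoder, and then prove the theorem. The only property of $\delta$ used, besides $B\delta\le\kappa/4$, is that $\delta_S\ge\delta$ for all non-empty $S$. Define

$$T'=\ln\frac2{p_e},\qquad\mu=\sum_j\ln M_j,\qquad\rho=\frac\delta{4B},$$

$$\ell=\left\lceil\frac{T'}{(B-1)\delta}+\frac{2(\mu+J+2)}{\rho^2}\right\rceil,\qquad\nu=\left\lceil\frac{24B^2}\kappa\right\rceil .$$

These choices give

$$T'\le(B-1)\delta\ell,\qquad\rho\ell\ge2\mu,\qquad e^{-\rho^2\ell}\le2^{-J-2},\qquad\tfrac12\rho\nu\kappa\ell\ge3T'.\tag{11}$$

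Divide time into *frames* of $\ell$ slots, and group the frames into *cycles* of $B$ frames. The last frame of a cycle is its *guard frame*. Let

$$\bar s_j=\left\lceil\lambda_j\ell+\frac{\rho\ell}{J\ln M_j}\right\rceil .$$

If critical sets exist, Lemma 2.1 provides a transmitter $j^*$ that belongs to all of them. Put $g_{j^*}=\lceil T'/(B\ln M_{j^*})\rceil$ and $g_j=0$ for $j\ne j^*$. If there is no critical set, put $g_j=0$ for all $j$. The schedule of frame $f$ is

$$s_j(f)=\begin{cases}\bar s_j-(B-1)g_j,&f\text{ a guard frame},\\ \bar s_j+g_j,&\text{otherwise.}\end{cases}$$

*Lemma 5.1:* We have $(B-1)g_j\le\lambda_j\ell$, so that $s_j(f)\ge1$. For every non-empty $S$ and every frame $f$,

$$\ell C(S)-\sum_{j\in S}s_j(f)\ln M_j\ge2\rho\ell+T'\,\mathbf 1\{f\text{ is a guard frame}\}.$$

*Proof:* By (11) and Lemma 2.1,

$$(B-1)g_{j^*}\ln M_{j^*}\le T'+B\mu\le B\delta\ell\le r_{j^*}\ell .$$

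This is the first assertion. Since $T'/B\le(\delta-4\rho)\ell$, in an ordinary frame the left side of the second assertion is at least

$$\ell\delta_S-\rho\ell-2\mu-T'/B\ge\ell(\delta_S-\delta)+2\rho\ell .$$

In a guard frame it is no smaller. If $S$ is critical, it is larger by $Bg_{j^*}\ln M_{j^*}\ge T'$. If $S$ is not critical, then already $\ell(\delta_S-\delta)\ge\kappa\ell/4\ge T'$. ∎

At the start of frame $f$, transmitter-$j$ *admits* the oldest $s_j(f)$ waiting messages that arrived in earlier frames. If there are too few, it pads them with independent uniform symbols. Call the resulting block $w_j(f)$. The blocks are independent and uniform, and are independent of the arrival process.

During frame $f$ the transmitter sends a codeword of length $\ell$ indexed by $(w_j(f-\nu),\dots,w_j(f))$, where blocks before frame 1 are empty. All codeword symbols, over all transmitters, frames and indices, are independent, and those of transmitter-$j$ are $\mathcal{CN}(0,P_j)$. Property 1) is thus satisfied.

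The receiver computes posterior probabilities from the codebooks and the outputs, treating the padding as unknown. Let $i_0$ be the least integer with $4^{-i_0}\le p_e$. For a cycle with guard frame $f^*$, the receiver examines the joint value of all blocks of the cycle at the ends of frames $f^*,f^*+1,\dots,f^*+i_0$. It *decides* the cycle as soon as some value has posterior probability at least $1-p_e/2$, and in any case at frame $f^*+i_0$. The decision is the most probable value. As the prior is uniform, this is the joint maximum-likelihood estimate. The messages of a cycle are released when it and all earlier cycles have been decided.

*Lemma 5.2:* Each cycle is decided wrongly with probability at most $p_e$. The expected time from the end of a cycle to its release is less than $\ell$ slots.

*Proof:* Fix the true blocks, a cycle with guard frame $f^*$, and a frame $f_0=f^*+i$ with $i\ge0$. A *path* $w'$ is a choice of all blocks up to frame $f_0$. Let $\Lambda(w')$ be its likelihood divided by that of the true path. Let $S_f$ be the set of transmitters whose codeword index in frame $f$ under $w'$ differs from the true index. Call $w'$ a *detour* if $I=\{f\le f_0:S_f\ne\emptyset\}$ is a non-empty interval. Let $G$ be the sum of $\Lambda$ over all detours with a wrong block in the given cycle.

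We claim that the posterior probability of a wrong value for the cycle is at most $G$. Take a path $w'$ with a wrong block in the cycle. Let $I$ be the maximal interval of frames with $S_f\ne\emptyset$ that contains the earliest such block. Let $w^{(1)}$ agree with $w'$ on $I$ and with the truth elsewhere. Let $w^{(2)}$ agree with the truth on $I$ and with $w'$ elsewhere. A wrong block affects only consecutive frames starting with its own, so wrong blocks inside and outside $I$ affect disjoint sets of frames. Hence $w^{(1)}$ is a detour counted in $G$, and $\Lambda(w')=\Lambda(w^{(1)})\Lambda(w^{(2)})$. The map $w'\mapsto(w^{(1)},w^{(2)})$ is injective. Summing over $w'$ and dividing by the sum of $\Lambda$ over all paths proves the claim.

Next fix a *pattern* $(S_f)_{f\in I}$, and let $H$ be the number of detours with this pattern. The wrong codewords of any one detour are independent of each other, of the true codewords and of the noise. Apply Jensen's inequality conditionally on the true codewords and the outputs, as in [16]. This gives

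$$\mathbb E\Big(\sum\Lambda^{1/(1+\rho)}\Big)^\rho\le H^\rho\exp\Big(-\ell\sum_{f\in I}E_{o,S_f}\Big),\tag{12}$$

where the sum on the left is over the detours with this pattern. Here, with $p_Z$ the noise density and $\xi\sim\mathcal{CN}(0,P(S))$,

$$E_{o,S}=-\ln\int\Big(\mathbb E\,p_Z(y-\xi)^{1/(1+\rho)}\Big)^{1+\rho}dy=\rho\ln\Big(1+\frac{P(S)}{1+\rho}\Big)\ge\rho C(S)-\rho^2 .$$

A block $w'_j(f)$ can be wrong only if $j\in S_f$, so $\ln H\le\sum_{f\in I}\sum_{j\in S_f}s_j(f)\ln M_j$. The intervals that contribute to $G$ are of two kinds.

1) *$I$ ends at $f_0$.* Then $I$ contains $f^*$, and there is at most one such interval of each length $z\ge i+1$. By Lemma 5.1, the right side of (12) is at most $e^{-\rho T'}e^{-\rho^2\ell z}$.

2) *$I$ ends before $f_0$.* Then its last $\nu$ frames contain no wrong block, and can be omitted from the bound on $\ln H$. In each of these frames $\ell C(S_f)\ge\kappa\ell\ge2\rho\ell+\kappa\ell/2$. By Lemma 5.1 and (11), the right side of (12) is at most $e^{-3T'}e^{-\rho^2\ell z}$, where $z=|I|>\nu\ge B$. At most $z+B-1\le2z$ intervals of length $z$ meet the cycle.

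An interval of length $z$ carries fewer than $2^{Jz}$ patterns. The powers $1/(1+\rho)$ and $\rho$ are subadditive, so $\mathbb EG^{\rho/(1+\rho)}$ is at most the sum of (12) over the patterns. Markov's inequality and (11) now give

$$\Pr(G>p_e/2)\le e^{\rho T'}\Big(e^{-\rho T'}\sum_{z>i}4^{-z}+e^{-3T'}\sum_{z\ge1}2z\,4^{-z}\Big)\le\frac{4^{-i}}3+\frac{p_e}8.\tag{13}$$

When $G\le p_e/2$, the true value meets the threshold. A decision made by the threshold has conditional error probability at most $p_e/2$. By (13) with $i=i_0$, the threshold is never met with probability less than $p_e/2$. This proves the first assertion.

For $i<i_0$ we have $p_e<4^{-i}$. So for every $i\ge0$, the cycle is undecided after frame $f^*+i$ with probability at most $4^{-i}/2$. A union bound over it and the earlier cycles shows that it is then unreleased with probability at most $\frac12\sum_{k\ge0}4^{-i-kB}\le\frac23\,4^{-i}$. The sum over $i$ is $8/9$ of a frame. ∎

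*Proof of Theorem 5.1:* The decisions and their times depend only on the blocks, the codebooks and the noise, and hence are independent of the arrivals. Lemma 5.2 therefore gives property 4). By Lemma 5.1 with $S=\mathcal J$, a frame admits at most $\ell C(\mathcal J)/\ln2$ messages. Thus $\mathsf K=O(\nu\ell)$, which is the stated bound.

Let $R_j(f)$ be the number of messages from earlier frames that are left waiting after the admission in frame $f$. Let $a_j(f)$ be the number of arrivals during frame $f$. Then $R_j(1)=0$ and

$$R_j(f)=\big(R_j(f-1)+a_j(f-1)-s_j(f)\big)^+ .$$

The schedules of any $z$ consecutive frames sum to at least $z\bar s_j-(B-1)g_j$. Unrolling the recursion therefore bounds $R_j(f)$ by $(B-1)g_j$ plus the maximum of a random walk with steps distributed as $a_j(1)-\bar s_j$.

Kingman's inequality [19] states that a random walk from zero, with i.i.d. steps of mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. Here $a\ge\rho\ell/(J\ln M_j)$ and $\sigma^2\le v\lambda_j\ell$. By Lemma 5.1 and (11),

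$$\mathbb ER_j(f)\le\lambda_j\ell+\frac{v\lambda_jJ\ln M_j}{2\rho}\le(1+vJ)\lambda_j\ell .$$

The messages present in a slot fall into three groups.

1) Those that arrived in the current cycle. Their time-averaged expected number is $\lambda_j(B\ell+1)/2$.

2) Those that were still awaiting admission at the end of the previous cycle. Their expected number is at most $(2+vJ)\lambda_j\ell$.

3) Those admitted in earlier cycles and not yet released. By Lemma 5.2 and independence from the arrivals, their time-averaged expected number is at most $\lambda_j\ell$.

Hence $d_j\le(B/2+4+vJ)\ell$. Since $\ell=T/((B-1)\delta)+O(B^2/\delta^2)$, the theorem follows. ∎

## VI. THE MINIMUM MEAN DELAY NEAR CAPACITY

The bounds of the last two sections combine to give the main result.

*Theorem 6.1 (Minimum Mean Delay):* For the schemes of Section III, there are positive constants $c_1,c_2,\delta_0$, depending only on $J$, $(P_j)$, $(M_j)$ and $v$, such that the following hold whenever $0<\delta\le\delta_0$.

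(a) If $p_e\le\delta^2$, then

$$c_1\Big(\frac1{\delta^2}+\frac T\delta\Big)\le d^*\le c_2\Big(\frac1{\delta^2}+\frac T\delta\Big).$$

The upper bound is attained with at most $\mathsf K\le c_2(\delta^{-2}+T/\delta)$ messages in simultaneous transmission.

(b) If $\delta T\ge1$, then

$$1-c_2\delta^{1/7}\le\frac{2\delta\,d^*}T\le1+c_2\big(\delta+(\delta T)^{-1/4}\big).$$

(c) If $p_e\le\delta^3$, then every preset scheme has $\max_jd_j\ge c_1T/\delta^2$.

*Proof:* Unstable schemes satisfy all the lower bounds trivially. The lower bound in (a) follows from Theorem 4.1(a) when $\delta T<1$, and from Theorem 4.1(b) when $\delta T\ge1$. The upper bounds in (a) are Theorem 5.1 with $B=2$.

The lower bound in (b) is Theorem 4.1(b). For the upper bound, take $\delta_0\le\kappa/8$ and apply Theorem 5.1 with

$$B=\max\Big\{2,\ \Big\lfloor\min\Big((\delta T)^{1/4},\frac\kappa{4\delta}\Big)\Big\rfloor\Big\}.$$

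Then $1/B=O(\delta+(\delta T)^{-1/4})$ and $B^3/\delta^2\le8(\delta T)^{-1/4}\,T/\delta$. Part (c) is Theorem 4.1(c). ∎

The capacity interpretation of [2] and [3] is recovered, with the alphabets held fixed.

*Corollary 6.1:* If $r$ is in the interior of the capacity region, a stable scheme with finite $\mathsf K$ exists for every $p_e$. If a stable scheme exists for every $p_e$, then $r$ is in the capacity region.

*Proof:* For the first statement, apply Theorem 5.1 with $B=2$ and with $\min(\delta,\kappa/8)$ in place of $\delta$. For the second, Lemma 4.1 gives $\delta_S+\sum_{j\in S}\lambda_j\varphi_j(p_e)\ge0$ for each $S$. Let $p_e\to0$. ∎

Finally, in the regime where the constant is known, optimality of the mean determines the whole limiting delay distribution.

*Corollary 6.2:* Fix $J$, $(P_j)$, $(M_j)$ and $v$. Consider a sequence of systems with $\delta\to0$ and $\delta T\to\infty$, and schemes with $\max_jd_j\le(1+o(1))T/(2\delta)$. Let $j$ belong to a set $S$ with $\delta_S=\delta$. Then the delay of queue-$j$, in units of $T/\delta$, is asymptotically uniform on $[0,1]$: for each $u\in[0,1]$,

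$$\limsup_{N\to\infty}\big|F_{j,N}(uT/\delta)-u\big|\longrightarrow0 .$$

*Proof:* Put $x_0=T/\delta$. Theorem 4.1(b) gives $F_j(x)\le x/x_0+o(1)$ uniformly for $x\le x_0$. Suppose that for some fixed $\xi>0$, along a subsequence of systems, $F_{j,N}(ux_0)\le u-\xi$ for infinitely many $N$. By monotonicity, for these $N$ we have $F_{j,N}(x)\le x/x_0-\xi/2$ whenever $(u-\xi/2)x_0\le x\le ux_0$. Then (6) gives $d_j\ge(1/2+\xi^2/4-o(1))x_0$, contrary to the hypothesis. ∎
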